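\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{prot}{Protocol}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\bin}{bin}

\begin{document}

\title{Polylogarithmic Quantum Private Information Retrieval\\
from One Malicious Server with a Secret Digest}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In quantum private information retrieval (QPIR), a user obtains one of $f$ classical files by quantum communication and keeps its index hidden.
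With a single server that may deviate from the protocol, this is known to require communication linear in $f$.
We show that the linear bound disappears once the user holds a short classical digest of the files that was generated correctly and is unknown to the server.
For one-bit files and security error $\varepsilon$, we construct an interactive protocol whose digest length and communication are polynomial in $\log(f/\varepsilon)$.
It uses no prior entanglement and no computational assumption, and it protects the user against every quantum strategy of the server.
Each retrieval either aborts or returns the file together with a fresh digest.
Hence one digest supports any number $J$ of retrievals, up to the first abort, with total error $J\varepsilon$.
Classically, a reusable digest of $S$ bits leaves a cost of order $f/S$ per retrieval.
For long files and digests of negligible relative length, the single-server capacity is $1$, while it is at most $1/f$ classically.
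The results also apply to $n$ servers of which any $n-1$ collude and deviate, and there all servers but one send only a single short classical message.
The protocols do not hide the other files from the user.
\end{abstract}

\section{Introduction}

Private information retrieval (PIR) lets a user read one of $f$ files without disclosing which one.
Chor, Goldreich, Kushilevitz, and Sudan \cite{CGKS} showed that a single classical server must essentially send all files, and they avoided this cost by replicating the files on servers that do not communicate.
The weakest assumption of this kind is that just one of the $n$ servers stays outside the coalition.
Under this assumption, Song and Hayashi \cite{SH} proved that one-round symmetric quantum PIR (QPIR) with entangled servers has capacity $2/n$ for even $n$, and they later treated every coalition size \cite{SH2}.
Their converse rests on the observation that the answers of the coalition do not depend on the retrieved file.
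The honest server must therefore carry the file, and since it could be any of the servers, all of them must.

This raises the question of how much the honest server really has to do when interaction is allowed.
It cannot be removed altogether.
Single-server QPIR with sublinear communication exists if the server follows the protocol \cite{LeGall,KLLR}.
However, a server that runs the protocol on a superposition of databases forces linear communication \cite{Nayak,BB}, even with prior entanglement \cite{ABC}.
Aharonov et al.\ \cite{ABC} recovered privacy by assuming that the server is \emph{anchored} to a classical database and is specious, i.e., can at any time account for an honest execution.
They asked for a form of anchoring that is meaningful for malicious servers \cite[Section 1.3]{ABC}, and they suggested that a second server might enforce it.

In this paper, we prove that the honest server needs to send only one short classical message, once, before the user has chosen any index.
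We call this message a \emph{digest}.
With it, the user retrieves one-bit files from a single, arbitrarily malicious server at polylogarithmic cost, and long files at a rate approaching $1$.
Every retrieval that does not abort also renews the digest.
The user can alternatively compute the first digest in one pass over the files, in which case no second party is trusted at all.
This is the model of PIR with client preprocessing \cite{CK,ISW}.
In that model, classical information-theoretic protocols for repeated retrieval obey the trade-off of Ishai, Shi, and Wichs \cite{ISW}, so the quantum advantage is exponential (Table~\ref{tab}).

\begin{table}[t]
\centering
\caption{Single-server information-theoretic PIR with $f$ one-bit files}
\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Messages & Server & Reusable secret digest & Cost per retrieval\\
\hline
Classical & follows the protocol & none & $\Omega(f)$ \cite{CGKS}\\
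Classical & follows the protocol & $S$ bits & $\Omega(f/S)$ \cite{ISW}\\
Quantum & follows the protocol & none & $\mathrm{polylog}\,f$ \cite{KLLR}\\
Quantum & malicious & none & $\Omega(f)$ \cite{Nayak,BB,ABC}\\
Quantum & malicious & $\tilde O(\log^2 f)$ bits & $\tilde O(\log^3 f)$ (this paper)\\
\hline
\multicolumn{4}{l}{\scriptsize $\tilde O$ hides a factor polynomial in $\log\log f$ and $\log(1/\varepsilon)$, where $\varepsilon$ is the security error.}
\end{tabular}
\end{table}

Our protocol starts from the following classical one \cite{BFKR,CGKS}.
The files are values of a low-degree polynomial $P$ in several variables.
The user draws a random curve through the point of the desired file, asks many servers for the value of $P$ at one point of the curve each, and interpolates.
A small set of these points reveals nothing.
One server could therefore play all the roles, provided that it forgot almost every query before seeing the next.

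The digest lets the user enforce this forgetting.
It consists of the values of $P$ at secret random points.
Among the queries, the user hides tests in which two such points are sent in superposition.
The correct reply to a test is a pure state known to the user, and a server that keeps information about its input disturbs that state.
The tests use up the digest.
However, after interpolation the user knows $P$ on the whole curve, and unqueried points of the curve form the next digest.

The protocol has three further properties.
First, it protects the output as well as the index: up to the security error, the server can neither make the user accept a wrong file nor make an abort depend on the index.
Second, the user prepares only basis states and superpositions of two basis states, and keeps at most one qubit while waiting for a reply.
Third, the server only performs coherent lookups in a fixed table, which can be chosen of polynomial size (Remark~\ref{rem:table}).
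On the other hand, the protocol has many rounds, uses quantum queries, assumes noiseless channels, and needs a new digest after an abort.
It also lacks the server secrecy of \cite{SH}.
It therefore does not conflict with the converse proved there.

Several ingredients come from earlier work.
Kerenidis et al.\ \cite{KLLR} let one honest quantum server emulate many classical servers by returning each query.
Testing a server with a superposition of two queries is the idea of quantum private queries \cite{GLM}, where a cheating server risks detection but does learn the index.
Random tests and the regrowth of a consumed secret are familiar from quantum key distribution \cite{BB84}.
The main new step is Lemma~\ref{lem:forget}.
It shows that a server that is tested in this way cannot distinguish queries with limited independence from fully independent ones, however it uses its quantum memory across the rounds.

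Section~\ref{sec:problem} gives the model and the main theorems.
Section~\ref{sec:prelim} analyzes tested lookups, and Section~\ref{sec:protocol} builds the QPIR protocols from them.
Section~\ref{sec:converse} proves the converse bounds.

\subsubsection*{Terms and Notations}
The symbol $\log$ denotes the binary logarithm, and $d(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$ is the trace distance.
For a classical value or distribution $v$, we write $[v]$ for the corresponding diagonal state.
A random sequence over a finite set is \emph{$s$-wise uniform} if any $s$ of its entries are independent and uniform.
The binary expansion of $k-1$, padded to a length given by the context, is $\bin(k)$.
All quantum systems have finite dimension, with no bound on the dimension available to an attacker.

\section{Problem Statement and Main Results}\label{sec:problem}

\subsection{Description of QPIR Protocol}

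The files are classical strings $w=(w_1,\dots,w_f)$ with $w_k\in\{0,1\}^L$.
A protocol $\Psi$ with at most $n$ providers consists of a distribution $\cD_w$ on $S$-bit strings for each $w$, a user strategy, and a server strategy.

In the set-up, the user receives one digest from each of $n'$ providers, where $1\le n'\le n$.
An honest provider draws its digest from $\cD_w$ and reveals it only to the user.
At least one provider is honest, but the user does not know which.
The case $n=1$ is that of a single trusted digest.

In a retrieval, the user holds the digests and an index $k$, and the server holds $w$.
They share no entanglement or randomness, and they exchange systems of prescribed sizes for a prescribed number of rounds.
The user may abort at any time, in which case the output is $\bot$.
Otherwise the output is a file and one new digest.
The next retrieval starts from this digest alone, and an honest server carries over nothing but $w$.
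No retrieval follows an abort.

The \emph{cost} $C$ is the total number of qubits sent in both directions in one retrieval, and the \emph{rate} is $L/C$.
Thus, unlike in \cite{SH}, the upload is also charged.
A protocol is \emph{classical} if the parties and their messages are classical, and then $C$ counts bits.

\subsection{Security Measures and Capacity}

\subsubsection{Security Measures}
The error measure $\alpha(\Psi)$ is the least number with the following property.
When everybody is honest, any $J\ge1$ consecutive retrievals all return the requested files with probability at least $1-J\alpha(\Psi)$, for every $w$, every $n'$, and every sequence of indices.

An \emph{attack} on a given $w$ specifies $n'$ and an honest provider.
It prepares the other digests, which may be correlated with its quantum memory, and it replaces the server by an arbitrary quantum strategy.
The honest digest is drawn from $\cD_w$ independently of all this.
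Let $\rho_k$ be the final joint state of the attacker's memory and the user's output when the index is $k$.
The secrecy measure $\gamma(\Psi)$ is the least number such that, for every $w$ and every attack, there are positive semidefinite $\sigma_{\mathrm{ok}},\sigma_\bot$ of total trace one with
\begin{equation}\label{eq:def}
d\bigl(\rho_k,\ \sigma_{\mathrm{ok}}\otimes[w_k]\otimes[\cD_w]+\sigma_\bot\otimes[\bot]\bigr)\le\gamma(\Psi)
\qquad\text{for all }k.
\end{equation}
In the second state of \eqref{eq:def}, the attacker's memory and the decision to abort are jointly independent of $k$.
Moreover, an accepted file is correct, and the new digest is correct and secret.
The last property allows repetition, as the following lemma states.
Its proof is in the Appendix.

\begin{lemm}\label{lem:repeat}
For every $w$ and every attack on $J$ consecutive retrievals, there are positive semidefinite $\sigma_0,\dots,\sigma_J$ of total trace one such that, for all indices $k_1,\dots,k_J$, the final state of the attacker and the outputs is within trace distance $J\gamma(\Psi)$ of
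\begin{equation}\label{eq:repeat}
\sum_{j=0}^{J-1}\sigma_j\otimes[w_{k_1},\dots,w_{k_j},\bot]
+\sigma_J\otimes[w_{k_1},\dots,w_{k_J}]\otimes[\cD_w].
\end{equation}
This holds even if the attacker is told whether each retrieval aborted.
\end{lemm}

\subsubsection{Capacity}
For fixed $n$ and $f$, the \emph{single-server capacity with short digests} is the supremum of $\liminf L/C$ over all sequences of protocols with $L\to\infty$, $\alpha\to0$, $\gamma\to0$, and $S/L\to0$.

\subsection{Main Results}

Our two main theorems hold for all $n\ge1$, $f\ge2$, $L\ge1$, and $\varepsilon\in(0,1)$.
All implied constants are absolute.

\begin{theo}[Short files]\label{thm:short}
Let $g=n+\log f$ and $\lambda=\log(g/\varepsilon)$.
There is a protocol with at most $n$ providers such that $\alpha=0$, $\gamma\le\varepsilon$,
\[
S=O\bigl(g\lambda\,(L+\log f\cdot\log(g\lambda))\bigr),\qquad
C=O\bigl(g^2\lambda\,(L+\log f\cdot\log(g\lambda))\bigr),
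\]
and each retrieval has $O(g^2\lambda)$ rounds.
\end{theo}

\begin{theo}[Long files]\label{thm:long}
For every $\delta\in(0,1]$, there is a protocol with at most $n$ providers such that $\alpha=0$, $\gamma\le\varepsilon$,
\[
S\le M,\qquad C\le(1+\delta)L+M,
\]
where $M$ is a fixed polynomial in $n$, $\log(fL/\varepsilon)$, and $1/\delta$.
\end{theo}

Both are proved in Section~\ref{sec:protocol}.
For comparison we use the following bounds, which are essentially known.
The first is the usual dimension bound \cite{Nayak}, and the second is a version of the trade-off of \cite{ISW}.
Section~\ref{sec:converse} proves them for the present definitions.

\begin{theo}[Converse]\label{thm:converse}
Every protocol satisfies $1-\alpha\le2^{S+C-L}$.
Every classical protocol satisfies
\begin{equation}\label{eq:classical}
JC+1\ge fL-\lceil f/J\rceil\bigl(S+2+(\alpha+2\gamma)J^2L\bigr)
\qquad(1\le J\le f).
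\end{equation}
In particular, a classical protocol with $L=1$ and $\alpha+2\gamma\le1/(64(S+2))$ has $(S+2)(C+1)\ge f/16$.
\end{theo}

Taking $\varepsilon=1/L$ and $\delta=1/\log L$ in Theorem~\ref{thm:long}, and $J=1$ in Theorem~\ref{thm:converse}, gives the capacity.

\begin{coro}
For all $n\ge1$ and $f\ge2$, the single-server capacity with short digests is $1$.
For classical protocols it is at most $1/f$.
\end{coro}

The digest can be obtained in two natural ways.

\begin{coro}\label{cor:setup}
The guarantees of Theorems~\ref{thm:short} and~\ref{thm:long}, and of Lemma~\ref{lem:repeat}, hold in each of the following settings.
\begin{enumerate}[a)]
\item There are $n$ servers that store $w$ and have private channels to the user, and any $n-1$ of them may collude and deviate arbitrarily.
Each server sends $S$ classical bits once, and all retrievals involve only the first server.
\item There is one arbitrarily malicious server, which initially streams $fL$ classical bits to the user.
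The streamed string is by definition $w$, and the user keeps only $S$ bits of information about it.
\end{enumerate}
\end{coro}

\begin{proof}
In a), every server acts as a provider.
If the first server is the honest one, the coalition is still covered by our attacks, because the server strategy does not use the digest.
In b), the user computes the digest.
Our digests are values, at points chosen in advance, of a table that is linear in $w$, so they can be accumulated in one pass.
Conditioned on the streamed string, the server's state is independent of these points.
\end{proof}

\section{Preliminaries for Protocol Construction}\label{sec:prelim}

\subsection{Query Rounds and Test Rounds}

Let $\cX$ and $\cY$ be finite vector spaces, and let $\cQ$ and $\cA$ be quantum systems with bases indexed by them.
A \emph{table} is a function $a:\cX\to\cY$.
In each round, an honest server receives $\cQ$, applies the isometry $\ket{x}\mapsto\ket{x,a(x)}$, and returns $\cQ\otimes\cA$.
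The user employs a round in one of two ways, without announcing which.

In a \emph{query round} for $x$, the user sends $\ket{x}$, measures the reply in the standard basis with outcome $(x',y)$, and keeps $y$.
The round is \emph{faulty} if $y\ne a(x)$.

In a \emph{test round} for a tuple $(u,v,u',v')\in(\cX\times\cY)^2$, the user prepares
\[
\tfrac1{\sqrt2}\bigl(\ket0\ket u+\ket1\ket{u'}\bigr),
\]
keeps the qubit, and sends the second system.
The user then measures the projection onto
\[
\tfrac1{\sqrt2}\bigl(\ket0\ket{u,v}+\ket1\ket{u',v'}\bigr)
\]
and aborts if the outcome is negative.
An honest server always passes if $v=a(u)$ and $v'=a(u')$.

\subsection{Tested Lookup Protocol}

The following idealized protocol has an unlimited supply of correct test tuples.
Its free rounds will later model tests that come from dishonest providers.

\begin{prot}\label{prot:lookup}
Fix a table $a$, positive integers $R,t$, and $p_0,p>0$ with $p_0+p\le1$.
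The user's input is $x=(x_1,\dots,x_{R+2t})\in\cX^{R+2t}$.
For $j=1,\dots,R$, until an abort occurs, the type of round $j$ is drawn independently as follows.
\begin{enumerate}[a)]
\item With probability $p_0$, it is a query round for $x_j$.
\item With probability $p$, it is a test round for $(u,a(u),u',a(u'))$ with fresh, independent, uniform $u,u'$.
\item Otherwise it is a \emph{free round}, in which a two-outcome instrument chosen by the attacker acts on its memory and decides whether to abort.
\end{enumerate}
\end{prot}

The last $2t$ entries of $x$, denoted by $x_{>R}$, are never sent.
Consider any attacker in place of the server, with an initial state independent of $x$.
When $x$ has distribution $\mu$, let $\Omega(\mu)$ be the final joint state of the attacker's memory, the round of the abort if there is one, the number of faulty rounds, and $x_{>R}$.
Let $\nu$ be the uniform distribution on $\cX^{R+2t}$.

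\begin{lemm}\label{lem:forget}
Let $\eta=Re^{-pt/4}$.
If $\mu$ is $4t$-wise uniform, then
\[
d\bigl(\Omega(\mu),\Omega(\nu)\bigr)\le3\eta,
\qquad
\Pr_{\mu}[\text{at least $t$ rounds are faulty}]\le\eta .
\]
\end{lemm}

\subsubsection*{Analysis of Protocol~\ref{prot:lookup}}
We prove the lemma in three steps, assuming $\eta<1$ since it is trivial otherwise.
The idea is that the tests force the final state vector to be close to a sum of terms that each depend on few queries.
Limited independence then suffices, as it does for algorithms that make few quantum oracle queries \cite{Zhandry}.

\smallskip
\noindent\textbf{Step 1: One round.}
After enlarging its memory $\cE$, we may assume that the attacker starts from a unit vector $\psi_0$ and answers in round $j$ by an isometry $V:\cQ\otimes\cE\to\cQ\otimes\cA\otimes\cE$.
We omit the index $j$ in this step.
For $u\in\cX$, define operators on $\cE$ by
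\[
K_u=(\bra{u,a(u)}\otimes I)\,V\,(\ket u\otimes I),\qquad
\bar K=\E_uK_u,\qquad
\Lambda=I-\bar K^\dagger\bar K ,
\]
where $\E_u$ is the uniform average.
Each $K_u$ is a contraction, so $\Lambda\ge0$.

We purify the round by a new record system that no later round touches.
A query round for $u$ is described by the isometry
\[
T_u=\sum_{x',y}(\bra{x',y}\otimes I)\,V\,(\ket u\otimes I)\otimes\ket{x'-u,\ y-a(u)} .
\]
Its component at the record $\ket{0,0}$ is $K_u$, and the round is faulty exactly when the second entry of the record is nonzero.
Passing the test with points $u,u'$ applies $(K_u+K_{u'})/2$ to $\cE$.
Hence the passing branch of a test round is
\[
T_{\mathrm{pass}}=\frac1{|\cX|}\sum_{u,u'}\frac{K_u+K_{u'}}2\otimes\ket{u,u'},
\]
and it satisfies
\begin{equation}\label{eq:pass}
T_{\mathrm{pass}}^\dagger T_{\mathrm{pass}}
=\tfrac12\E_uK_u^\dagger K_u+\tfrac12\bar K^\dagger\bar K\le I-\tfrac12\Lambda .
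\end{equation}
The non-aborting branch of a free round is some contraction $T_{\mathrm{free}}$.
When $x_j=u$, the whole round is therefore the isometry
\[
\sqrt{p_0}\,T_u+\sqrt p\,T_{\mathrm{pass}}+\sqrt{1-p_0-p}\;T_{\mathrm{free}}+F .
\]
Here $F$ collects all aborting branches, and the four terms write into mutually orthogonal subspaces of the record.
Only the first term depends on $u$.
We rewrite this isometry as $N+\Delta(u)+F$, where
\begin{align*}
N&=\sqrt{p_0}\,\bar K\otimes\ket{0,0}+\sqrt p\,T_{\mathrm{pass}}+\sqrt{1-p_0-p}\;T_{\mathrm{free}},\\
\Delta(u)&=\sqrt{p_0}\,\bigl(T_u-\bar K\otimes\ket{0,0}\bigr).
\end{align*}
Since $N^\dagger\Delta(u)=p_0\bar K^\dagger(K_u-\bar K)$, we have
\begin{equation}\label{eq:orth}
\E_uN^\dagger\Delta(u)=0 .
\end{equation}
Since $T_u$ is an isometry, $\E_u\Delta(u)^\dagger\Delta(u)=p_0\Lambda$.
By \eqref{eq:pass},
\[
N^\dagger N\le p_0(I-\Lambda)+p\bigl(I-\tfrac12\Lambda\bigr)+(1-p_0-p)I=I-\bigl(p_0+\tfrac p2\bigr)\Lambda .
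\]
Put $\theta=1-p/2$.
From $p_0+p/2\le1$ we get $p_0/\theta\le p_0+p/2$, and so
\begin{equation}\label{eq:key}
N^\dagger N+\theta^{-1}\,\E_u\Delta(u)^\dagger\Delta(u)\le I .
\end{equation}

\smallskip
\noindent\textbf{Step 2: Uniform inputs.}
The branch that has not aborted after $j$ rounds is
\[
\psi_j(x)=(N_j+\Delta_j(x_j))\cdots(N_1+\Delta_1(x_1))\,\psi_0 .
\]
Expand the product, and let $\psi_{j,s}(x)$ be the sum of the terms with exactly $s$ factors $\Delta$.
Thus
\[
\psi_{j,s}=N_j\psi_{j-1,s}+\Delta_j(x_j)\psi_{j-1,s-1},\qquad \psi_{j,-1}=0 .
\]
Under $\nu$, the entry $x_j$ is uniform and independent of all $\psi_{j-1,s}$.
By \eqref{eq:orth}, the cross term vanishes on average, which gives
\begin{equation}\label{eq:pyth}
\E_\nu\|\psi_{j,s}\|^2=\E_\nu\|N_j\psi_{j-1,s}\|^2+\E_\nu\|\Delta_j(x_j)\psi_{j-1,s-1}\|^2 .
\end{equation}
Multiplying by $\theta^{-s}$, summing over $s$, and using \eqref{eq:key}, we obtain
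\[
\sum_s\theta^{-s}\,\E_\nu\|\psi_{j,s}\|^2\le\sum_s\theta^{-s}\,\E_\nu\|\psi_{j-1,s}\|^2\le\dots\le1 .
\]
Let $\varphi_j(x)=\Delta_j(x_j)\psi_{j-1,t-1}(x)$, which is the part of $\psi_j$ whose $t$-th factor $\Delta$ occurs in round $j$.
By \eqref{eq:pyth},
\begin{equation}\label{eq:phi}
\E_\nu\|\varphi_j\|^2\le\E_\nu\|\psi_{j,t}\|^2\le\theta^t .
\end{equation}

\smallskip
\noindent\textbf{Step 3: Inputs with limited independence.}
For a fixed $x$, the complete execution ends in the unit vector
\[
\Gamma(x)=F_1\psi_0\oplus F_2\psi_1\oplus\dots\oplus F_R\psi_{R-1}\oplus\psi_R .
\]
The state $\Omega(\mu)$ is the image of $\E_\mu\,\ket{\Gamma}\bra{\Gamma}\otimes[x_{>R}]$ under a channel that does not depend on $\mu$.

Define $\Gamma'(x)$ by replacing every $\psi_j$ in $\Gamma(x)$ with $\sum_{s<t}\psi_{j,s}$.
Each omitted term has its $t$-th factor $\Delta$ in a unique round.
Grouping the terms by that round gives
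\[
\Gamma(x)-\Gamma'(x)=\sum_{j=1}^RU_j(x)\,\varphi_j(x),
\]
where $U_j(x)$ is the isometry that executes rounds $j+1,\dots,R$, including their aborting branches.
Hence $\|\Gamma-\Gamma'\|\le\sum_j\|\varphi_j\|$ for every $x$.

The vector $\varphi_j$ is a sum of terms that each depend on $t$ entries of $x$.
So $\|\varphi_j\|^2$ is a sum of terms that each depend on at most $2t$ entries, and it has the same mean under $\mu$ and $\nu$.
By \eqref{eq:phi} and Minkowski's inequality,
\begin{equation}\label{eq:trunc}
\bigl(\E_\mu\|\Gamma-\Gamma'\|^2\bigr)^{1/2}\le R\,\theta^{t/2}\le\eta ,
\end{equation}
and the same holds under $\nu$.
Since
\[
\bigl\|\,\ket\Gamma\bra\Gamma-\ket{\Gamma'}\bra{\Gamma'}\,\bigr\|_1\le2\|\Gamma-\Gamma'\|+\|\Gamma-\Gamma'\|^2 ,
\]
replacing $\Gamma$ by $\Gamma'$ changes the averaged operator by at most $3\eta$ in trace norm, under either distribution.
The operator $\ket{\Gamma'}\bra{\Gamma'}\otimes[x_{>R}]$ is a sum of terms that each depend on at most $2(t-1)+2t$ entries, so its means under $\mu$ and $\nu$ are equal.
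Therefore $\|\Omega(\mu)-\Omega(\nu)\|_1\le6\eta$, which is the first claim.

Finally, only a factor $\Delta$ can write a faulty record.
The projection onto records with at least $t$ faulty rounds thus annihilates $\Gamma'$.
By \eqref{eq:trunc}, this event has probability at most $\eta^2\le\eta$.
This proves Lemma~\ref{lem:forget}.
\hfill$\square$

\section{QPIR Protocol with One Malicious Server}\label{sec:protocol}

Section~\ref{sec:short} describes the protocol for short files.
Section~\ref{sec:long} changes its table and its curve to obtain a high rate.
Section~\ref{sec:analysis} analyzes both versions together and fixes the parameters.
Throughout, $\F$ is a field whose size $q$ is a power of two, $\cY=\F^B$, and $t$ is a positive integer.

\subsection{Construction of Protocol for Short Files}\label{sec:short}

Let $m=\lceil\log f\rceil$ and $B=\lceil L/\log q\rceil$, and regard each file, padded with zeros, as an element of $\F^B$.
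The table is the multilinear polynomial on $\cX=\F^m$ given by
\begin{equation}\label{eq:multilinear}
a(u)=\sum_{k=1}^fw_k\prod_{i=1}^m\bigl(u_i+\bin(k)_i+1\bigr),
\end{equation}
which satisfies $a(\bin(k))=w_k$.
Put $D=4mt$ and
\begin{equation}\label{eq:R}
R=D+(n+1)t,\qquad p=\frac t{6R}.
\end{equation}
Assume $q>R+2t$, and fix distinct nonzero $z_1,\dots,z_{R+2t}\in\F$.

\subsubsection{Preparation}
A digest drawn from $\cD_w$ consists of $2t$ independent uniform points of $\cX$ together with their values under $a$.
It is read as a list of $t$ test tuples.
The user holds $n'\le n$ digests.

\subsubsection{Sampling Step}
The user draws a uniformly random polynomial $\xi(z)$ of degree at most $4t$ with coefficients in $\F^m$, subject to $\xi(0)=\bin(k)$, and puts $x_j=\xi(z_j)$ for $1\le j\le R+2t$.

\subsubsection{Lookup Step}
The user draws labels $b_1,\dots,b_R\in\{0,\dots,n'\}$ independently, giving each nonzero value probability $p$, conditioned on no nonzero value occurring more than $t$ times.
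For $j=1,\dots,R$ in turn, the user then performs a query round for $x_j$ if $b_j=0$, with outcome $y_j$.
If $b_j\neq0$, the user performs a test round for the next unused tuple of digest $b_j$.
A failed test ends the protocol at once.

\subsubsection{Retrieval Step}
The user looks for a polynomial $\hat G(z)$ of degree at most $D$ with coefficients in $\F^B$ such that $\hat G(z_j)=y_j$ for all query rounds, and aborts if there is none.
Otherwise the file is $\hat G(0)$, and the new digest is $(x_j,\hat G(z_j))_{R<j\le R+2t}$.

\subsection{Construction of Protocol for Long Files}\label{sec:long}

To raise the rate, we let one polynomial $\hat G$ carry $r$ values.
The packing is of the kind used in cross subspace alignment \cite{JSJ} and in high-rate homomorphic secret sharing \cite{FIKW}.

Cut every file, padded with zeros, into blocks of $L_0=rB\log q$ bits.
The blocks of the desired file are fetched by consecutive retrievals, and the output is $\bot$ if any of these aborts.
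There are at most $fL$ blocks in total, so we put $m=\lceil\log(fL)\rceil$.
In this subsection $k$ denotes the index of a block.

Regard a block as $r$ elements of $\F^B$.
For $1\le l\le r$, let $P_l$ be the multilinear polynomial, formed as in \eqref{eq:multilinear}, whose value at $\bin(k)$ is the $l$-th element of block $k$.
Fix distinct $\beta_1,\dots,\beta_r\in\F$.
Let $e_l$ be the polynomial of degree $r-1$ that equals $1$ at $\beta_l$ and $0$ at the other $\beta$'s.
The table on $\cX=\F\times(\F^m)^r$ is
\[
a(z,u_1,\dots,u_r)=\sum_{l=1}^re_l(z)\,P_l(u_l).
\]
Put $D=r-1+4mt$, and define $R$ and $p$ by \eqref{eq:R}.

In the Sampling Step, the user now draws $z_1,\dots,z_{R+2t}$ uniformly among the sequences of distinct elements of $\F\setminus\{\beta_1,\dots,\beta_r\}$.
The user also draws independent uniform polynomials $\xi_1,\dots,\xi_r$ of degree at most $4t$ with coefficients in $\F^m$, subject to $\xi_l(\beta_l)=\bin(k)$, and puts
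\[
x_j=\bigl(z_j,\xi_1(z_j),\dots,\xi_r(z_j)\bigr).
\]
In the Retrieval Step, the block is $(\hat G(\beta_1),\dots,\hat G(\beta_r))$.
Everything else is unchanged.

\subsection{Analysis of Protocols}\label{sec:analysis}

Until the discussion of costs, a retrieval in the long-file version means the retrieval of one block, and $w_k$ denotes that block.

\subsubsection{Correctness}
Define $G(z)=a(\xi(z))$ for short files and $G(z)=\sum_le_l(z)P_l(\xi_l(z))$ for long files.
In both cases $\deg G\le D$ and $G(z_j)=a(x_j)$ for all $j$.
Moreover, $w_k$ equals $G(0)$ in the first case and $(G(\beta_l))_l$ in the second.

If the Lookup Step is completed, it contains at least $R-nt=D+t$ query rounds.
This has two consequences, whatever the server does.
\begin{enumerate}[(i)]
\item If no round is faulty, then $\hat G=G$, and the output is $w_k$ with the digest $(x_j,a(x_j))_{j>R}$.
\item If the number of faulty rounds is between $1$ and $t-1$, the user aborts.
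Indeed, at least $D+1$ correct values would force $\hat G=G$, and $G$ disagrees with every faulty value.
\end{enumerate}
An honest server passes every test that has correct table values, and it causes no faulty round.
By (i), the new digest again has correct table values.
Hence $\alpha=0$.

\subsubsection{Secrecy}
We first compare $x=(x_1,\dots,x_{R+2t})$ with a $4t$-wise uniform sequence.
A random polynomial of degree at most $4t$ with one prescribed value takes independent uniform values at any $4t$ other points.
So for short files $x$ itself is $4t$-wise uniform, and we put $\eta_0=0$.

For long files, consider the following modified sampling.
Draw the $z_j$ independently and uniformly from $\F$.
If they are distinct and avoid the $\beta_l$, continue as in the protocol.
Otherwise draw all the remaining coordinates of the $x_j$ independently and uniformly.
Given the $z_j$, the remaining parts of the $x_j$ are $4t$-wise uniform in both cases, so the modified $x$ is $4t$-wise uniform.
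The second case has probability at most $\eta_0=(R+2t+r)^2/q$.
Thus, in both versions, the distribution of $x$ is within $\eta_0$ of a $4t$-wise uniform distribution $\mu_k$.

Next, the conditioning of the labels excludes an event of probability at most
\[
n\binom Rtp^t\le n\Bigl(\frac{eRp}t\Bigr)^t\le n2^{-t}.
\]
Put $\zeta=\eta_0+n2^{-t}$.

Fix $w$, $k$, and an attack.
Let $\Omega_k$ be the joint state, after the Lookup Step, of the attacker's memory, the round of the abort if any, the number of faulty rounds, and $x_{>R}$.
Now draw $x$ from $\mu_k$ and drop the conditioning of the labels.
If more than $t$ tuples of some digest are needed, extend the honest digest by fresh correct tuples and the other digests by zeros.
These changes move $\Omega_k$ by at most $\zeta$ in trace distance.

The resulting experiment is an instance of Protocol~\ref{prot:lookup} with $p_0=1-n'p$.
Each tuple of the honest digest is used once and is independent of everything that precedes its use, so these tests are the rounds of type b).
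Add to the attacker's memory a copy of the other digests and counters of their used tuples.
A test from one of these digests, together with the attacker's reply, is then an instrument on that memory, i.e., a free round.
This instance depends on $k$ only through $\mu_k$.
After discarding the added registers, Lemma~\ref{lem:forget} gives
\begin{equation}\label{eq:apply}
d\bigl(\Omega_k,\Omega(\nu)\bigr)\le\zeta+3\eta,\qquad
\Pr[\text{at least $t$ rounds are faulty}]\le\zeta+\eta
\end{equation}
for the actual protocol, where $\eta=Re^{-t^2/(24R)}$.

Consider the channel that writes the output $\bot$ if there was an abort or a faulty round, and writes $w_k$ and $(x_j,a(x_j))_{j>R}$ otherwise.
It keeps only this output and the attacker's memory.
By (i) and (ii), it reproduces the user's output unless at least $t$ rounds are faulty.
Hence it maps $\Omega_k$ to a state within $\zeta+\eta$ of $\rho_k$.

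In $\Omega(\nu)$, the sequence $x_{>R}$ is uniform and independent of the other systems, and nothing depends on $k$.
The same channel therefore maps $\Omega(\nu)$ to
$\sigma_{\mathrm{ok}}\otimes[w_k]\otimes[\cD_w]+\sigma_\bot\otimes[\bot]$
with $\sigma_{\mathrm{ok}}$ and $\sigma_\bot$ independent of $k$.
By \eqref{eq:apply} and the triangle inequality,
\begin{equation}\label{eq:gamma}
\gamma\le4R\,e^{-t^2/(24R)}+2n2^{-t}+2\eta_0 .
\end{equation}

\subsubsection{Costs and Rate}
Put $c=4m+n+1$.
One retrieval costs $R(2\log|\cX|+B\log q)$ qubits, and a digest has $2t(\log|\cX|+B\log q)$ bits.

For short files, $R=ct$.
Choose
\[
\kappa=\lceil2\ln(100c^2/\varepsilon)\rceil,\qquad t=24c\kappa,
\]
and let $q$ be the least power of two above $R+2t$.
Since $\kappa\le e^{\kappa/2}$, the bound \eqref{eq:gamma} gives
\[
\gamma\le100c^2\kappa e^{-\kappa}\le100c^2e^{-\kappa/2}\le\varepsilon .
\]
Here $t=O(g\lambda)$, $R=O(g^2\lambda)$, $\log q=O(\log(g\lambda))$, $\log|\cX|=m\log q$, and $B\log q\le L+\log q$.
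This proves Theorem~\ref{thm:short}.

For long files, $R=r-1+ct$.
Choose
\[
\kappa=\Bigl\lceil2\ln\frac{800c^2L}{\delta^2\varepsilon}\Bigr\rceil,\qquad
t=\Bigl\lceil\frac{48c}\delta\Bigr\rceil\kappa,\qquad
r=\Bigl\lceil\frac{ct}\delta\Bigr\rceil,\qquad
B=\Bigl\lceil\frac{2(1+rm)}\delta\Bigr\rceil,
\]
and let $q$ be the least power of two that is at least $4L(R+2t+r)^2/\varepsilon$.
Then $R\le2ct/\delta\le98c^2\kappa/\delta^2$ and $t^2/(24R)\ge\kappa$.
By \eqref{eq:gamma}, the retrieval of one block has secrecy measure at most
\[
400(c/\delta)^2e^{-\kappa/2}+2\eta_0\le\varepsilon/L .
\]
Every file has the same number $\lceil L/L_0\rceil\le L$ of blocks, so Lemma~\ref{lem:repeat} gives $\gamma\le\varepsilon$ for the whole file.

Furthermore, $R\le(1+\delta)r$ and $2\log|\cX|\le\delta B\log q$.
One block thus costs at most $(1+\delta)^2L_0$ qubits, and
\[
C\le(1+\delta)^2(L+L_0)\le(1+3\delta)L+4L_0 .
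\]
Both $L_0$ and $S$ are polynomial in $n$, $\log(fL/\varepsilon)$, and $1/\delta$.
Replacing $\delta$ by $\delta/3$ proves Theorem~\ref{thm:long}.

\begin{remark}\label{rem:table}
The table for short files can be made small enough to store.
Let $h=\lceil n+\log(f/\varepsilon)\rceil$ and $m=\lceil\log f/\log h\rceil$.
Place the files on a grid of side $h$ in $\F^m$, and interpolate by a polynomial of degree less than $h$ in each variable.
The analysis holds with $D=4m(h-1)t$ and $c=4m(h-1)+n+1=O(h^2)$.
Then $R$ and $q$ are $O(h^5)$, and the table has $q^m=(hf)^{O(1)}$ entries.
A server that keeps it in a coherently addressable memory makes only $O(h^5)$ lookups per retrieval.
Classical single-server PIR with so little server work, known as doubly efficient PIR, has been obtained under computational assumptions \cite{BIPW,CHR,LMW}.
\end{remark}

\section{Converse}\label{sec:converse}

In this section, we prove Theorem~\ref{thm:converse}.
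We take one honest provider throughout.

\smallskip
\noindent\textbf{Step 1: The quantum bound.}
Let $k=1$, let $w_1$ be uniform, and fix the other files.
Merge the provider with the server and purify both parties.
They exchange at most $S+C$ qubits and have no prior entanglement.
Expanding every transmitted qubit in the standard basis writes the final state as
$\sum_{i=1}^{2^{S+C}}\ket{s_{w_1,i}}\ket{u_i}$,
where the user's vectors $\ket{u_i}$ do not depend on $w_1$.
Let $\Pi$ project onto their span.
For any final measurement $\{Y_v\}$, the success probability is at most $2^{-L}\sum_v\Tr Y_v\Pi\le2^{S+C-L}$.

\smallskip
\noindent\textbf{Step 2: A classical transcript nearly determines the retrieved files.}
Let the protocol be classical, and let the files $W$ be uniform.
For a sequence $\mathbf k$ of $J$ distinct indices, let $W_{\mathbf k}$ be the corresponding files, and let $Z_{\mathbf k}$ be the transcript of their retrievals from the honest server.
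Let $U$ consist of the first digest and the user's coins, and let $Y$ consist of $W$ and the server's coins.

Each message, including a decision to abort, is a function of the earlier messages and one of $U,Y$.
Conditioning on such a message cannot increase the conditional mutual information between $U$ and $Y$.
Hence $I(U;Y|Z_{\mathbf k})\le I(U;Y)\le S$.
The outputs are functions of $(U,Z_{\mathbf k})$, so Fano's inequality gives
\begin{equation}\label{eq:fano}
H(W_{\mathbf k}|Z_{\mathbf k})\le S+1+\alpha J^2L .
\end{equation}

\smallskip
\noindent\textbf{Step 3: One transcript nearly determines all files.}
Let $Z$ be the transcript for one fixed sequence.
Apply Lemma~\ref{lem:repeat} to a server that follows the protocol and records the transcript.
It shows that, given $W$, we can couple $Z$ and $Z_{\mathbf k}$ so that they differ with probability at most $2J\gamma$.
Conditioning on whether they differ and using \eqref{eq:fano}, we obtain
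\[
H(W_{\mathbf k}|Z)\le1+2\gamma J^2L+H(W_{\mathbf k}|Z_{\mathbf k})\le S+2+(\alpha+2\gamma)J^2L .
\]
The indices are covered by $\lceil f/J\rceil$ sequences.
Also $H(Z)\le JC+1$, because $Z$ is a string of at most $JC$ bits.
Now $fL\le H(Z)+H(W|Z)$ yields \eqref{eq:classical}.

For the last statement of the theorem, put $J=8(S+2)$.
If $J>f$, the statement is immediate.
Otherwise the subtracted term in \eqref{eq:classical} is at most $(2f/J)(J/4)=f/2$, so $J(C+1)\ge f/2$.
\hfill$\square$

\section{Conclusion}

We have shown that a correct and secret classical digest of polylogarithmic length suffices for unconditionally private retrieval from one malicious quantum server.
The cost is polylogarithmic for one-bit files and asymptotically optimal for long files, and the digest renews itself until the first abort.
When all but one of several servers collude, the honest server therefore need not carry the file.
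It only has to give the user the means to check that queries are forgotten.

Three questions remain open.
The first is whether the cost for one-bit files can be reduced to $O(\log f)$ at constant security error.
The second is whether polylogarithmic cost is possible in a constant number of rounds.
The third is how much server secrecy can be combined with a reusable digest.

\appendix[Proof of Lemma~\ref{lem:repeat}]

We use induction on $J$.
The case $J=1$ is \eqref{eq:def}.
Suppose that the claim holds for $J$, and replace the state after $J$ retrievals by \eqref{eq:repeat}.
This changes the final state by at most $J\gamma(\Psi)$.

On the terms with $j<J$, the user has stopped, and the attacker applies channels that do not depend on the indices.
On the last term, if it is nonzero, the attacker holds $\sigma_J/\Tr\sigma_J$, which does not depend on the indices, and the user holds an independent sample of $\cD_w$.
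The attacker's continuation is thus an attack on one retrieval with $n'=1$.
Applying \eqref{eq:def} to it splits the last term into two terms of the required form, at an additional distance of at most $\gamma(\Psi)\Tr\sigma_J\le\gamma(\Psi)$.

Telling the attacker whether a retrieval aborted only appends a fixed label to each $\sigma_j$.
\hfill$\square$

\end{document}
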